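\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Boyd-Carr Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For symmetric costs that obey the triangle inequality, a cheapest 2-matching costs at most $10/9$ times the value of the subtour LP for the traveling salesman problem. This was conjectured by Boyd and Carr, and proved by Schalekamp, Williamson, and van Zuylen using a new polytope in an auxiliary graph.

We give a proof of about one page, whose only outside ingredient is Edmonds' description of the 2-matching polytope. We turn the LP solution into a combination of triangles that costs at most $4/3$ times as much. Two thirds of the LP solution plus one third of this combination is then a convex combination of 2-matchings.
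\end{abstract}

\section{Introduction}

In the traveling salesman problem (TSP), we are given a complete graph $G=(V,E)$ on $n\ge 3$ vertices, with a cost $c(e)=c(i,j)\ge 0$ on each undirected edge $e=(i,j)$, and we look for a cheapest cycle through all the vertices. Throughout, we assume the {\em triangle inequality}: $c(i,k)\le c(i,j)+c(j,k)$ for all distinct $i,j,k$.

The standard lower bound for the problem is the {\em subtour LP} of Dantzig, Fulkerson, and Johnson~\cite{DFJ54}. Write $\delta(S)$ for the set of edges between $S$ and $V\setminus S$. For $x\in\mathbb{R}^E$ and $A\subseteq E$, write $x(A)=\sum_{e\in A}x(e)$ and $c\cdot x=\sum_{e\in E}c(e)x(e)$. The LP minimizes $c\cdot x$ subject to
\begin{align}
x(\delta(i))&=2, && \forall i\in V, \label{eq:degree}\\
x(\delta(S))&\ge 2, && \forall S\subsetneq V,\ S\neq\emptyset, \label{eq:subtour}\\
0\le x(e)&\le 1, && \forall e\in E. \label{eq:bounds}
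\end{align}
(One may impose (\ref{eq:subtour}) only for $3\le |S|\le n-3$, since the other cases follow from (\ref{eq:degree}) and (\ref{eq:bounds}).) Wolsey~\cite{Wolsey80} proved that an optimal tour costs at most $\frac32$ times the LP value, and Karlin, Klein, and Oveis Gharan~\cite{KKO22} lowered this factor by a small constant. The best possible factor has long been conjectured to be $\frac43$; see Goemans~\cite{Goemans95}.

The same question can be asked when the vertices may be covered by several disjoint cycles. A {\em fractional 2-matching} is any vector that satisfies (\ref{eq:degree}) and (\ref{eq:bounds}), and a {\em 2-matching} (or 2-factor) is an integer vector that does so. Boyd and Carr~\cite{BC99} showed that every fractional 2-matching can be replaced by a 2-matching at the loss of a factor $\frac43$. They later conjectured~\cite{BC11} that for solutions of the subtour LP the factor drops to $\frac{10}9$, and they verified this for a class of half-integral solutions. Schalekamp, Williamson, and van Zuylen proved the conjecture in general.

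\begin{theorem}[Schalekamp, Williamson, and van Zuylen~\cite{SWZ}]\label{thm:main}
For every feasible solution $x$ of the subtour LP, some 2-matching has cost at most $\frac{10}9\,c\cdot x$.
\end{theorem}

The constant is known to be best possible (see~\cite{SWZ}). Join two disjoint triangles by three disjoint paths of two edges each, and give these twelve edges cost 1 and all others cost 2. Putting $\frac12$ on the triangles and 1 on the paths gives an LP solution of cost 9. A 2-matching of cost 9 would contain all three paths, and hence a perfect matching of each triangle, which is impossible.

Before the conjecture was made, Goemans~\cite{Goemans95} had shown that $\frac{10}9x$ satisfies the comb inequalities. This does not give Theorem~\ref{thm:main}, because scaling destroys the degree constraints. The proof in~\cite{SWZ}, which is the only one we know of, handles this difficulty with {\em graphical} 2-matchings, in which edges may be doubled and vertices may have degree four. It adds an optional copy of every vertex and derives a linear description of 2-matchings with optional vertices. It then checks this description for a vector built from $x$, by sorting the edges into five types according to how their copies cross a cut and charging their values to edges and vertices. Finally, the resulting graphical 2-matching is shortcut.

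The purpose of this paper is to give a simpler proof, which stays in the original graph and keeps all degrees equal to two. We construct a fractional 2-matching $t$ that is a nonnegative combination of triangles and costs at most $\frac43\,c\cdot x$. A triangle never contributes negatively to the left-hand side of one of Edmonds' blossom inequalities. It follows in a few lines that
\[
y=\tfrac23\,x+\tfrac13\,t
\]
lies in the 2-matching polytope, and $\frac23+\frac13\cdot\frac43=\frac{10}9$. The same argument gives the two other bounds that are proved in~\cite{SWZ} with matching gadgets: the $\frac43$ bound of Boyd and Carr, and the $\frac{10}9$ bound for half-integral fractional 2-matchings with no cut edge. Since a 2-matching is in particular a graphical 2-matching, the graphical forms of all three statements follow as well.

Our construction is indebted to both earlier proofs. On a path of edges of value 1, Boyd and Carr~\cite{BC99} delete every third edge and double the others. Averaging over the three ways to do this and shortcutting gives weight $\frac13$ to each triangle of consecutive vertices, and our $t$ extends this average to arbitrary $x$. Our $y$ is what one obtains from the vector of~\cite[Lemma 4.3]{SWZ} by shortcutting the optional vertices before rounding rather than after. What is new is the decomposition of $y$ into $\frac23x$ and triangles, which removes the need for the auxiliary polytope and the charging argument.

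Section~\ref{sec:prelims} states Edmonds' theorem. Section~\ref{sec:triangles} constructs $t$ and recovers the $\frac43$ bound, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:conc} has some closing remarks.

\section{Preliminaries}\label{sec:prelims}

As in~\cite{SWZ}, we write F2M for fractional 2-matching and 2M for 2-matching; here an F2M need not be optimal or extreme. A {\em blossom} is a pair $(S,F)$ in which $S\subseteq V$ and $F\subseteq\delta(S)$ is a matching with an odd number of edges. Each blossom defines a linear function on $\mathbb{R}^E$,
\[
b_{S,F}(y)=y(\delta(S)\setminus F)-y(F).
\]
The following classical theorem is the only result we use without proof.

\begin{theorem}[Edmonds~\cite{Edmonds65}; see Schrijver~{\cite[Section 30.7]{Schrijver03}}]\label{thm:edmonds}
An F2M $y$ is a convex combination of 2Ms if and only if
\begin{equation}\label{eq:blossom}
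b_{S,F}(y)\ge 1-|F| \qquad\text{for every blossom }(S,F).
\end{equation}
\end{theorem}

In particular, if an F2M $y$ satisfies (\ref{eq:blossom}), then some 2M costs at most $c\cdot y$. The theorem is sometimes quoted with $F$ ranging over all odd subsets of $\delta(S)$. For readers who know it in that form, Appendix~\ref{sec:app} recalls why matchings suffice.

\section{Triangles and the 2-matching Integrality Gap}\label{sec:triangles}

For a triangle $T$ of $G$, let $\chi^T\in\{0,1\}^E$ be the incidence vector of its three edges. We first show why triangles are useful, and then how to find cheap ones.

\begin{lemma}\label{lem:triangle}
For every triangle $T$ and every blossom $(S,F)$, we have $b_{S,F}(\chi^T)\ge 0$.
\end{lemma}

\begin{proof}
Either zero or two edges of $T$ are in $\delta(S)$. At most one edge of $T$ is in $F$, because $F$ is a matching.
\end{proof}

\begin{lemma}\label{lem:t}
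For every F2M $x$, there is an F2M $t$ such that $c\cdot t\le\frac43\,c\cdot x$ and $b_{S,F}(t)\ge 0$ for every blossom $(S,F)$.
\end{lemma}

\begin{proof}
For each vertex $j$, we choose a random triangle $T_j$ that always contains $j$, and contains each vertex $i\ne j$ with probability $x(i,j)$. This can be done by systematic sampling~\cite{Madow49}. Partition $[0,2)$ into half-open intervals, one of length $x(i,j)$ for each $i\ne j$, and draw $\theta$ uniformly from $[0,1)$. No interval is longer than 1, so $\theta$ and $\theta+1$ fall in the intervals of two different vertices, and each interval is hit with probability equal to its length. These two vertices and $j$ form $T_j$.

Now set
\[
t=\frac13\sum_{j\in V}\mathbb{E}\bigl[\chi^{T_j}\bigr].
\]
By Lemma~\ref{lem:triangle} and linearity, $b_{S,F}(t)\ge0$ for every blossom.

For a vertex $i$, the expected number of indices $j$ such that $T_j$ contains $i$ is $1+\sum_{j\ne i}x(i,j)=3$. A triangle containing $i$ uses exactly two distinct edges of $\delta(i)$, and any other triangle uses none. Hence $t(\delta(i))=2$, and $0\le t(e)\le 1$ for every $e\in\delta(i)$. So $t$ is an F2M.

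By the triangle inequality, $T_j$ costs at most twice as much as its two edges at $j$. Each edge $e\in\delta(j)$ is in $T_j$ with probability $x(e)$, and therefore
\[
c\cdot t\le\frac13\sum_{j\in V}2\sum_{e\in\delta(j)}c(e)x(e)=\frac43\,c\cdot x. \qedhere
\]
\end{proof}

Since $1-|F|\le 0$ for every blossom, $t$ itself satisfies (\ref{eq:blossom}). This gives the following bound as a by-product.

\begin{corollary}[Boyd and Carr~\cite{BC99}]\label{cor:43}
For every F2M $x$, some 2M has cost at most $\frac43\,c\cdot x$.
\end{corollary}

\section{A Direct Proof of the Boyd-Carr Conjecture}\label{sec:proof}

We now mix $t$ with $x$. All we need from the subtour constraints is that no edge carries more than half the value of a cut.

\begin{theorem}\label{thm:general}
Let $x$ be an F2M such that
\begin{equation}\label{eq:half}
x(\delta(S))\ge 2x(e)\qquad\text{for all }S\subseteq V\text{ and }e\in\delta(S).
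\end{equation}
Then some 2M has cost at most $\frac{10}9\,c\cdot x$.
\end{theorem}

A solution of the subtour LP has $x(\delta(S))\ge 2\ge 2x(e)$ whenever $e\in\delta(S)$, so Theorem~\ref{thm:main} is a special case.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $t$ from Lemma~\ref{lem:t}, and let $y=\frac23x+\frac13t$. Then $y$ is an F2M, being a convex combination of two F2Ms, and
\[
c\cdot y\le\left(\frac23+\frac13\cdot\frac43\right)c\cdot x=\frac{10}9\,c\cdot x .
\]
By Theorem~\ref{thm:edmonds}, it remains to check (\ref{eq:blossom}). Fix a blossom $(S,F)$. Since $b_{S,F}(t)\ge0$, we have $b_{S,F}(y)\ge\frac23\,b_{S,F}(x)$. If $F$ is a single edge $e$, then (\ref{eq:half}) gives
\[
\tfrac23\,b_{S,F}(x)=\tfrac23\bigl(x(\delta(S))-2x(e)\bigr)\ge 0=1-|F|.
\]
Otherwise $|F|\ge3$, and the bounds $0\le x\le 1$ give
\[
\tfrac23\,b_{S,F}(x)\ge-\tfrac23|F|\ge 1-|F|. \qedhere
\]
\end{proof}

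The second $\frac{10}9$ bound of~\cite{SWZ} is another special case. It concerns extreme F2Ms, whose values lie in $\{0,\frac12,1\}$ by a result of Balinski~\cite{Balinski65}. The {\em support} of $x$ is the graph formed by the edges with $x(e)>0$.

\begin{corollary}[{\cite[Theorem 3.4]{SWZ}}]
Let $x$ be an F2M with values in $\{0,\frac12,1\}$ whose support has no cut edge. Then some 2M has cost at most $\frac{10}9\,c\cdot x$.
\end{corollary}

\begin{proof}
We check (\ref{eq:half}) for $e\in\delta(S)$, and may assume $x(e)>0$. Let $E(S)$ be the set of edges inside $S$. Then $x(\delta(S))=2|S|-2x(E(S))$ is an integer, and it exceeds $x(e)$ because $e$ is not a cut edge of the support. So it is at least 1 if $x(e)=\frac12$, and at least 2 if $x(e)=1$.
\end{proof}

\section{Remarks and Conclusions}\label{sec:conc}

The proof shows that $\frac43$ and $\frac{10}9$ belong to one sequence of bounds. Let $k\ge1$ be odd, and suppose an F2M $x$ satisfies (\ref{eq:blossom}) for all blossoms with $|F|<k$. Then so does $y=(1-\frac1k)x+\frac1k t$, by convexity. For $|F|\ge k$ we have $b_{S,F}(y)\ge-(1-\frac1k)|F|\ge1-|F|$. Hence some 2M costs at most $\frac{3k+1}{3k}\,c\cdot x$. Corollary~\ref{cor:43} is the case $k=1$, and Theorem~\ref{thm:general} is the case $k=3$. Boyd and Carr~\cite{BC11} obtained the same ratio for certain half-integral solutions in which the edges of value $\frac12$ form cycles of length $k$.

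Goemans~\cite[p.~348]{Goemans95} asked whether his worst-case ratios remain valid for metric costs when the degree constraints are imposed. In particular, can the subtour LP with all comb inequalities added have value more than $\frac{10}9$ times that of the subtour LP? Our argument does not answer this, since it treats only combs whose teeth are single edges. It would be interesting to find a replacement for the triangles that works for larger teeth.

\appendix

\section{The two forms of Edmonds' description}\label{sec:app}

The following argument is standard (compare~\cite[Section 30.7]{Schrijver03} and~\cite[Appendix A]{SWZ}). It is needed only if one starts from the form of Theorem~\ref{thm:edmonds} in which $F$ is unrestricted.

\begin{lemma}
If an F2M $y$ satisfies (\ref{eq:blossom}), then $y(\delta(S)\setminus F)-y(F)\ge 1-|F|$ for all $S\subseteq V$ and all $F\subseteq\delta(S)$ of odd size.
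\end{lemma}

\begin{proof}
Let $g(S,F)=y(\delta(S)\setminus F)+\sum_{e\in F}(1-y(e))$, a sum of nonnegative terms. We show $g(S,F)\ge1$ by induction on $|F|$. If $F$ is a matching, this is (\ref{eq:blossom}). If three edges of $F$ meet at a vertex $v$, their terms alone add up to at least $3-y(\delta(v))=1$.

Otherwise, some vertex $v$ meets exactly two edges $e,f$ of $F$. Move $v$ to the other side of the cut to obtain $S'$, and let $F'=F\setminus\{e,f\}\subseteq\delta(S')$. Every edge of $\delta(S')\setminus F'$ lies in $\delta(S)\setminus F$ or in $\delta(v)\setminus\{e,f\}$, and
\[
y(\delta(v)\setminus\{e,f\})=(1-y(e))+(1-y(f)).
\]
Hence $g(S,F)\ge g(S',F')$, which is at least 1 by induction.
\end{proof}

\end{document}
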